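# Explaining AI Decisions over Dependent Vocabularies: A Trichotomy for Learning Sparse Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract** A black-box decision that depends on $k$ of $n$ predicates can be explained with a number of queries logarithmic in $n$. The standard methods set the predicates independently, which is impossible when they are logically related. We study the problem when the feasible assignments are defined by constraints from a fixed finite language $\Gamma$, with hidden variables allowed. The learner receives random examples from an unknown distribution, may query only feasible assignments, and must return an accurate formula on at most $k$ predicates. We classify every such language over every finite domain. If $\Gamma$ has a near-unanimity polymorphism, time $2^{O(k)}\cdot\mathrm{poly}$ suffices. If it has none but is congruence join-semidistributive, time $2^{2^{O(k)}}\cdot\mathrm{poly}$ suffices, and the double exponential is necessary under the randomized Exponential Time Hypothesis. In both cases the number of examples and queries is logarithmic in $n$. For every other language the problem is W[1]-hard under randomized reductions. If the hypothesis need not be sparse, time $2^{O(k)}\cdot\mathrm{poly}$ suffices whenever $\Gamma$ has an idempotent Siggers polymorphism. No other language admits fixed-parameter prediction, provided that one-way functions exist and juntas are hard to learn from examples alone.

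**Keywords** Explainable AI · Sparse learning · Membership queries · Constraint satisfaction · Parameterized complexity

## 1 Introduction

People who rely on a planner or a classifier need to know why it acted as it did, in terms they understand. Jha, Sahai, Raman, Pinto and Francis [24] turned this need into a learning problem. One fixes a vocabulary of $n$ predicates, supposes that the decision depends on an unknown set of $k$ of them, and learns the formula by running the system on chosen inputs. The number of runs grows only as $\log n$. They therefore recommend putting into the vocabulary every predicate that might matter.

Such a vocabulary is full of logical dependencies. One threshold implies another, two operating modes exclude each other, and some predicates are defined from others. The binary search of [24] asks a satisfiability solver for an input halfway between two others. Its random walk changes one predicate at a time. With dependent predicates, these inputs need not exist. Other query algorithms for sparse functions [8,11,20] also assume that every assignment can be queried.

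Which dependencies still permit efficient explanation? We answer this question for dependencies written in any fixed finite constraint language $\Gamma$, with hidden variables allowed. The decision is assumed to be $k$-sparse on the feasible assignments. The learner sees random examples, asks feasible queries, and must achieve error $\varepsilon$. The answer depends on the *polymorphisms* of $\Gamma$, the operations that combine solutions into new solutions. Our results are these.

- We replace bisection by an operation that merges two pairs of contrasting examples. It works for every *join-semidistributive* language and uses $2^{O(k)}\varepsilon^{-2}\log(n/\delta)$ examples and queries, where $\delta$ is the failure probability. It also yields a short description of a family of accurate explanations that includes every valid choice of at most $k$ predicates.
- We prove a trichotomy for the time needed to explain (Theorem 4). The dependence on $k$ is single exponential, or doubly exponential, or the problem is W[1]-hard. The doubly exponential lower bound assumes the randomized Exponential Time Hypothesis (ETH).
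- We show that prediction, where the hypothesis need not be sparse, is efficient for every language with an idempotent *Siggers* polymorphism (Theorem 5). This is the tractability condition of the CSP dichotomy theorem [12,35], applied to $\Gamma$ with constants. If one-way functions exist, prediction for every other language is as hard as learning juntas without queries.

The table omits polynomial factors. Its upper bounds are unconditional.

| Language | Example | Explanation | Prediction |
|---|---|---|---|
| Near-unanimity | 2-CNF | $2^{O(k)}$ | $2^{O(k)}$ |
| Join-semidistributive, no near-unanimity | Switches (Sect. 6.2) | $2^{2^{\Theta(k)}}$ | $2^{O(k)}$ |
| Siggers, not join-semidistributive | Horn clauses, linear equations | W[1]-hard | $2^{O(k)}$ |
| No Siggers polymorphism | 3-CNF | W[1]-hard | As hard as without queries |

Section 2 illustrates the difficulty, and Sect. 3 fixes the model. The algorithms appear in Sect. 4, and the upper and lower bounds in Sect. 5. Section 6 classifies some concrete languages, Sect. 7 compares with earlier work, and Sect. 8 lists open questions.

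## 2 Motivating Example

Consider a planner that decides whether to dispatch a vehicle. Let $r_1$ and $r_2$ say that two bridges are open, and let $r_3=r_1\wedge r_2$ say that the route over both is open. Suppose the planner dispatches on $(1,1,1)$ but not on $(0,1,0)$. The two assignments between these are $(0,1,1)$ and $(1,1,0)$. Neither describes a possible world, so binary search is stuck.

Now let $r_i$ say that the delay exceeds $i$ minutes. Only $n+1$ assignments are feasible, and $r_i\wedge\neg r_{i+1}$ holds on just one. Finding this formula by queries alone takes $\Omega(n)$ queries. This is why our learner also receives examples.

Examples alone leave a hard search problem. Each pair of examples with different decisions gives a set of predicates on which the two differ, and an explanation must meet all these sets. Finding one is W[2]-hard even without constraints [3].

Queries can simplify this search. Suppose the constraints are 2-CNF, so that the coordinatewise majority of three feasible assignments is feasible. Let $(x,y)$ and $(x',y')$ be two pairs with different decisions. Suppose $x,x'$ agree on the relevant predicates, and so do $y,y'$. Put
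$$u=\mathrm{maj}(x,y,x'),\qquad v=\mathrm{maj}(x,y,y').$$
On the relevant predicates, $u$ agrees with $x$ and $v$ agrees with $y$. So $u$ and $v$ receive different decisions, which two queries confirm. Moreover, they differ exactly where *both* original pairs differ. We may thus replace two sets by their intersection. Among more than $4^k$ pairs, some two can always be merged in this way.

## 3 Problem Definition

### 3.1 Defining a Dependent Vocabulary

Fix a finite set $D$ of size $d\ge2$ and a finite set $\Gamma$ of relations on $D$. Implied constants may depend on $D$ and $\Gamma$.

**Definition 1** A *theory* is a conjunction of equalities and relations from $\Gamma$, applied to variables ranging over $D$. Of its variables, $n\ge2$ are designated *predicates* and the rest are *hidden*. The *feasible set* $X\subseteq D^n$ is the projection of the solution set onto the predicates.

Hidden variables model the raw inputs from which predicates are defined. We use the word predicate even when $d>2$.

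**Definition 2** A set $S\subseteq[n]$ is a *support* of $f:X\to\{0,1\}$ if $x_S=y_S$ implies $f(x)=f(y)$ for all $x,y\in X$. The function is *$k$-sparse* if it has a support of size at most $k$. A *witness* is a pair $w=(x,y)\in X^2$ with $f(x)\ne f(y)$. Its *difference set* is $\Delta(w)=\{i:x_i\ne y_i\}$, and its *$S$-pattern* is $(x_S,y_S)$.

**Observation 1** *A set is a support if and only if it meets the difference set of every witness.*

A function on $X$ can have many minimal supports. A $k$-sparse function on the full cube $\{0,1\}^n$ is called a *$k$-junta*.

### 3.2 Explanation and Prediction

**Definition 3** The learner is given a theory and parameters $k\ge1$, $\varepsilon$ and $\delta$. There are an unknown $k$-sparse function $f$ and an unknown distribution $\mu$ on $X$. The learner may draw labeled examples from $\mu$ and query $f$ at points of $X$. A *predictor* outputs, with probability at least $1-\delta$, a circuit $h$ with $\Pr_\mu[h\ne f]\le\varepsilon$. An *explainer* is a predictor whose output consists of at most $k$ predicates and a truth table on them.

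We put $K=d^k$. We write $\mathrm{poly}$ for a polynomial in $n$, the length of the theory, $1/\varepsilon$ and $\log(1/\delta)$. A learner is *fixed-parameter* if it takes time $g(k)\cdot\mathrm{poly}$ for a computable $g$.

### 3.3 Algebraic Background

An operation on $D$ is a *polymorphism* if, applied coordinatewise, it preserves every relation of $\Gamma$. It is *idempotent* if $t(x,\dots,x)=x$. Let $A$ be the algebra on $D$ consisting of all idempotent polymorphisms. A *subpower* is a subalgebra of a finite power of $A$. Every feasible set is a subpower. A *divisor* is a quotient of a subalgebra of $A$.

A *congruence* is an equivalence relation preserved by all operations. Congruences form a lattice, in which the meet is the intersection and the join is the transitive closure of the union. We write $\mathrm{Cg}(x,y)$ for the least congruence containing $(x,y)$. On a subpower, $\eta_I$ denotes the congruence "agree on $I$". Since $\mathrm{Cg}(w)\le\eta_{[n]\setminus\Delta(w)}$, any pair in $\mathrm{Cg}(w)$ differs only inside $\Delta(w)$.

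**Definition 4** A *near-unanimity* operation has arity at least 3 and returns $x$ whenever all but at most one of its arguments equal $x$. A *Siggers* operation is an idempotent operation satisfying $t(x,y,z,x)=t(y,x,y,z)$. The language $\Gamma$ is *join-semidistributive* if the congruences of every subpower satisfy
$$\theta\vee\alpha=\theta\vee\beta\quad\Longrightarrow\quad\theta\vee\alpha=\theta\vee(\alpha\wedge\beta).$$

We use five published facts.

**Fact 1** (see [5]) Every subpower is the feasible set of a theory in which constraints $v=a$, for $a\in D$, are also allowed.

**Fact 2** ([4,25,29]) $\Gamma$ has a near-unanimity polymorphism if and only if every subpower has a distributive congruence lattice.

**Fact 3** ([21, Theorem 9.11] with [33,34]; see [28]) If $\Gamma$ is not join-semidistributive, then $A$ has a divisor $Q$ of one of two kinds:

- (a) $Q=\{0,1\}$, and every operation is a conjunction of one or more of its arguments.
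- (b) $Q$ is a nonzero vector space over a prime field $\mathbb F_p$, and every operation has the form $\sum_i\lambda_i(x_i)$, for linear maps $\lambda_i$ that sum to the identity.

**Fact 4** (Day [17]) Let $F_4$ be the free algebra on $x_{00},x_{01},x_{10},x_{11}$ in the variety generated by $A$. Let $\beta$ and $\gamma$ be the congruences generated by identifying generators with the same first index and the same second index, respectively. If $(x_{10},x_{11})\in\mathrm{Cg}(x_{00},x_{01})\vee(\beta\wedge\gamma)$, then every subpower has a modular congruence lattice.

**Fact 5** ([26]; see [5]) If $\Gamma$ has no Siggers polymorphism, then $A$ has a two-element divisor on which every operation is a projection.

Near-unanimity implies join-semidistributivity by Fact 2. Join-semidistributivity in turn implies a Siggers polymorphism. Indeed, every partition of the square of the divisor in Fact 5 is a congruence, and the three partitions into two pairs violate Definition 4.

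## 4 Learning Sparse Formulae under Constraints

Throughout this section, $S$ is a fixed support of size at most $k$, unknown to the learner. Every query is obtained by applying polymorphisms to examples. All queries are therefore feasible, and no solver is needed.

### 4.1 Learning Based on Merging Witnesses

**Lemma 1** *Let $\Gamma$ be join-semidistributive, and let $w_1,\dots,w_r$ be witnesses with the same $S$-pattern. The subalgebra $Y$ generated by their points contains a witness $w$ with $\Delta(w)\subseteq\bigcap_j\Delta(w_j)$.*

*Proof* Work in the congruence lattice of $Y$. Put $\alpha_j=\mathrm{Cg}(w_j)$ and $\alpha=\bigwedge_j\alpha_j$. The pairs $w_j$ coincide modulo $\eta_S$, so the joins $\eta_S\vee\alpha_j$ are all equal. By repeated use of join-semidistributivity, they equal $\eta_S\vee\alpha$.

The two points of $w_1$ are thus joined by a path in $Y$ whose steps lie in $\eta_S$ or in $\alpha$. The value of $f$ changes at some step. That step is not in $\eta_S$, because $S$ is a support. So it is a witness in $\alpha$, and it differs only inside each $\Delta(w_j)$. □

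Apply the lemma to all witnesses with a given pattern. With Observation 1, this describes every valid explanation.

**Observation 2** *Let $\Gamma$ be join-semidistributive. A set $T$ is a support if and only if, for each $S$-pattern of a witness, a single predicate of $T$ differs on all witnesses with that pattern.*

Write $\langle w,w'\rangle$ for the subalgebra generated by the four points of two witnesses. Its elements are the values of the 4-ary operations of $A$ at these points. There are at most $d^{d^4}$ such operations, so $O(1)$ queries label the whole subalgebra.

```
Algorithm 1  Merging witnesses
W ⇐ empty list
for each input witness w do
    while, for some w′ in W, ⟨w,w′⟩ contains a witness w″
           with Δ(w″) ⊆ Δ(w) ∩ Δ(w′) do
        remove w′ from W;  w ⇐ w″
    add w to W
return W
```

A list $W$ *dominates* a witness $w$ if $\Delta(w')\subseteq\Delta(w)$ for some $w'\in W$. A *transversal* of $W$ is a set that meets the difference set of every member.

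**Lemma 2** *Let $\Gamma$ be join-semidistributive. On $m$ witnesses, Algorithm 1 makes $O(mK^2)$ queries and returns at most $K^2$ witnesses that dominate all the inputs.*

*Proof* A merged witness dominates both witnesses that it replaces. By Lemma 1, a witness is added only when its $S$-pattern differs from those in $W$. Hence $|W|\le K^2$ at all times. There are $m$ additions and so at most $m$ removals. The loop condition is therefore tested at most $2m$ times, with $O(K^2)$ queries each time. □

### 4.2 Learning Based on Splitting Witnesses

Near-unanimity lets us shorten the list from exponential to linear in $k$. For $w=(x,y)$ and $w'=(x',y')$, let $I(w,w')=\{i:x_i=x_i'\text{ and }y_i=y_i'\}$.

**Lemma 3** *Let $\Gamma$ have a near-unanimity polymorphism. For any witnesses $w,w'$, the subalgebra $\langle w,w'\rangle$ contains a witness $w''$ with*
$$\Delta(w'')\subseteq\Delta(w)\setminus I(w,w')\qquad\text{or}\qquad\Delta(w'')\subseteq\Delta(w)\cap\Delta(w').$$

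*Proof* In $\langle w,w'\rangle$, put $\alpha=\mathrm{Cg}(w)$, $\alpha'=\mathrm{Cg}(w')$ and $I=I(w,w')$. The path $x,x',y',y$ shows that $\alpha\le\eta_I\vee\alpha'$. By Fact 2, $\alpha=(\alpha\wedge\eta_I)\vee(\alpha\wedge\alpha')$. So there is a path from $x$ to $y$ with steps in these two congruences. Take a step at which $f$ changes. □

```
Algorithm 2  Splitting witnesses
for each set of d² positions in the list W do
    while none of these positions has been deleted, and their
          difference sets have a nonempty intersection J do
        choose two of their witnesses w, w′ maximizing |I(w,w′) ∩ J|
        replace w by a witness w″ as in Lemma 3
        if Δ(w″) ⊆ Δ(w′) then delete w′
return W
```

**Lemma 4** *Let $\Gamma$ have a near-unanimity polymorphism. On at most $K^2$ witnesses, Algorithm 2 makes $2^{O(k)}\log n$ queries and returns at most $kd^2$ witnesses that dominate all the inputs.*

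*Proof* Each step preserves domination, and the difference set at a position never grows. For $i\in J$, the pairs $(x_i,y_i)$ of the $d^2$ witnesses take at most $d^2-d$ values, so two of them coincide. Averaging gives $|I(w,w')\cap J|\ge|J|/d^4$.

Each iteration thus deletes a position or removes a $1/d^4$ fraction of $J$. Each while loop ends after $O(\log n)$ iterations, and there are at most $K^{2d^2}$ loops. At the end, every predicate lies in fewer than $d^2$ of the difference sets. Since $S$ meets all of them, at most $kd^2$ remain. □

### 4.3 Learning the Formula from a Transversal

Put $\tau=\varepsilon^2/(2K)$. Draw $m=\lceil\tau^{-1}\ln(2(n+1)^k/\delta)\rceil$ independent pairs of examples, and keep those that are witnesses. Also draw a second sample of $O(\varepsilon^{-2}(K+k\log n+\log(1/\delta)))$ examples. For $T\subseteq[n]$, let $h_T$ be a truth table on $T$ with the fewest mistakes on the second sample. It is computed by a majority vote in each row.

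**Lemma 5** *With probability at least $1-\delta$, the table $h_T$ has error at most $\varepsilon$ for every set $T$ of size at most $k$ that meets all the sampled difference sets.*

*Proof* Let $c(T)=\Pr_{x,y\sim\mu}[x_T=y_T,\ f(x)\ne f(y)]$. A set with $c(T)>\tau$ meets all sampled difference sets with probability at most $e^{-\tau m}$. There are at most $(n+1)^k$ sets to consider. So, except with probability $\delta/2$, every $T$ in the statement has $c(T)\le\tau$.

For $z\in D^T$, put $p_z=\Pr[x_T=z,f(x)=0]$ and $q_z=\Pr[x_T=z,f(x)=1]$. The best table on $T$ has error
$$\sum_z\min(p_z,q_z)\le\sum_z\sqrt{p_zq_z}\le\Big(K\sum_zp_zq_z\Big)^{1/2}=\sqrt{Kc(T)/2}\le\varepsilon/2.$$
There are at most $(n+1)^k2^K$ tables on at most $k$ predicates. By Hoeffding's inequality, the second sample estimates all their errors within $\varepsilon/4$, except with probability $\delta/2$. Then $h_T$ has error at most $\varepsilon$. □

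### 4.4 Learning to Predict without Finding a Support

We now assume only a Siggers polymorphism $t$. The plan is to sort assignments into at most $K$ classes by their behavior under queries, and then to learn a rule separating each two classes. An *algebraic polynomial* is an operation computed by a circuit with $t$-gates and constants.

**Lemma 6** *Let $t$ be a Siggers operation on a finite set $P$, and let $c\ne c'$ be in $P$. After possibly exchanging $c$ and $c'$, there are $a\ne b$ in $P$ and a binary algebraic polynomial $p$ with*
$$p(a,c)=a,\qquad p(b,c)=b,\qquad p(b,c')=a.$$
*These elements and a circuit for $p$ can be found in time $|P|^{O(1)}$.*

*Proof* Consider the two-element images of $\{c,c'\}$ under unary polynomials. Draw an arc from each such set to each of its two-element polynomial images. Choose a set in a terminal strongly connected component, and call its elements $0$ and $1$.

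If a unary polynomial $h$ separates $0$ and $1$, then some polynomial $h_1$ maps $\{h(0),h(1)\}$ onto $\{0,1\}$. Putting $h'=h_1hh_1$, we see that $h'h$ fixes both $0$ and $1$.

Let $q_1(x,y)=t(x,y,x,0)$ and $q_2(x,y)=t(1,1,x,y)$. The Siggers identity at $(0,1,0)$ and $(1,1,0)$ gives $q_j(0,1)=q_j(1,0)$ for $j=1,2$. Two consecutive entries differ in the sequence
$$0=q_1(0,0),\qquad q_1(0,1),\qquad q_1(1,1)=q_2(1,0),\qquad q_2(1,1)=1.$$
So $q(a,b)=q(b,a)\ne q(b,b)$ for some $q\in\{q_1,q_2\}$ and some naming $\{a,b\}=\{0,1\}$.

Take $h=q(\cdot,b)$ and the corresponding $h'$. Let $g$ be a polynomial mapping $\{c,c'\}$ onto $\{a,b\}$, and name $c$ so that $g(c)=b$. Then $p(y,x)=h'(q(y,g(x)))$ has the required values.

To find $p$, try all $a\ne b$ and both orders of $c,c'$. In $P^3$, close $(a,b,b)$, $(c,c,c')$ and the constant triples under $t$, and look for $(a,b,a)$. Its derivation is a circuit with at most $|P|^3$ gates. □

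**Lemma 7** *Let $\Gamma$ have a Siggers polymorphism. Given a labeled sample $L\subseteq X$ and queries to $f$, one can find a hypothesis consistent with $L$ in time $(nK|L|)^{O(1)}$. The hypothesis has a description of $O(K^2n^2)$ bits and can be evaluated in time $(nK)^{O(1)}$.*

*Proof* A *local map* is a map $D^n\to D^n$ that applies a self-map of $D$ in each coordinate. It is stored as $n$ tables.

*Classes.* We keep a list of *tests*, which are local maps sending $X$ into $X$. Initially the only test is the identity. The outcome of a test $C$ at $x\in X$ is $f(C(x))$. We also keep a set $P\subseteq X$ of *representatives*, any two of which differ on some test. Points that agree on $S$ have the same outcomes, so $|P|\le K$.

Let $[x]$ be the representative with the same outcomes as $x$. Whenever we need $[x]$ and it does not exist, we add $x$ to $P$ and restart, keeping the tests and representatives. Define
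$$\hat t(c_1,\dots,c_4)=[t(c_1,\dots,c_4)]$$
on $P$. This is a Siggers operation, since $t$ is one and $[c]=c$.

A *defect* is a quadruple from $X$ with $[t(x_1,\dots,x_4)]\ne\hat t([x_1],\dots,[x_4])$. Given a defect, replace the $x_j$ by $[x_j]$ one at a time. At some step the class of the value changes. This gives a point $x$ and a local map $C$, namely $t$ with three arguments fixed, such that $[C(x)]\ne[C([x])]$. Some test $C'$ separates these two classes. The new test $C'C$ then separates $x$ from $[x]$, so we add this test, add $x$ to $P$, and restart.

Every restart enlarges $P$. Hence there are at most $K$ restarts and at most $K+1$ tests.

*Words and shadows.* For each two representatives $c,c'$, apply Lemma 6 to $(P,\hat t)$, obtaining $a$, $b$ and a polynomial $\hat p$. Evaluate the same circuit coordinatewise with $t$ to get an operation $p$ on $D^n$. Let $M_x$ be the local map $p(\cdot,x)$. For $x\in X$ it preserves $X$, and we define its *shadow* to be the map $\hat p(\cdot,[x])$ on $P$.

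A *word* $V$ is a composition of letters $M_x$ with $x\in L$, stored as a straight-line program. Its shadow $\hat V$ is the corresponding composition of shadows. Both maps can be computed from the program in polynomial time.

Any *mismatch* $[V(z)]\ne\hat V([z])$ with $z\in X$ yields a defect in polynomial time. If $V=V_1V_2$, then either $V_2$ has a mismatch at $z$ or $V_1$ has one at $V_2(z)$. Descend in this way to a single letter. In its circuit, take the first gate whose value has a class different from the value computed with $\hat t$. The inputs of that gate form a defect.

*Separating two classes.* Let $L_c=\{x\in L:[x]=c\}$, and call a word *good* if all its letters come from $L_c$. The shadow of a good word fixes $a$ and $b$.

The *rank* of a local map is the sum of the sizes of its $n$ coordinate images. Start with the empty word $e$. While some $x\in L_c$ has $\mathrm{rank}(eM_xe)<\mathrm{rank}(e)$, replace $e$ by $(eM_xe)^{d!}$. The $d!$-th power of a self-map of $D$ equals its own square. So this stops within $nd$ steps, with a good word $e$ satisfying $ee=e$ as maps.

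Now, for $x\in L_c$, the map $eM_xe$ permutes each coordinate image of $e$. These maps generate a group $G$ with identity $e$. Any map of the form $eMe$ is determined by its action on the coordinate images. We may therefore regard $G$ as a permutation group on at most $nd$ points. Membership in $G$ can be tested in polynomial time, and members can be written as straight-line programs in the generators [32]. Inverses are $(d!-1)$-th powers, so these programs are good words.

Our rule for the pair $c,c'$ answers $c$ on input $x$ if $eM_xe\in G$, and answers $c'$ otherwise. It is correct on $L_c$. Suppose it errs on some $x\in L_{c'}$. Then $V=eM_xe$ defines the same map as a good word $V'$. But $\hat V(b)=a$ and $\hat V'(b)=b$. So one of these words has a mismatch at $b$, and we find a defect and restart.

*The hypothesis.* Eventually a pass finishes without a restart. Every rule is then correct on the sample points in its two classes. On input $x$, the hypothesis looks for a representative $c$ that wins all its comparisons and outputs the stored label $f(c)$. It outputs 0 if there is none. For $x\in L$ the unique winner is $[x]$, and $f([x])=f(x)$ because the identity is a test.

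Each rule is described by the coordinate tables of $p$ and $e$, together with at most $\log_2|G|=O(n)$ generators chosen greedily. This takes $O(n^2)$ bits, and there are fewer than $K^2$ rules. □

## 5 Complexity Analysis

### 5.1 Complexity of Merging and Splitting

**Theorem 1** *Every join-semidistributive language has an explainer that uses $2^{O(k)}\varepsilon^{-2}\log(n/\delta)$ examples and queries, and time $2^{2^{O(k)}}\cdot\mathrm{poly}$. It computes a list $W$ of at most $d^{2k}$ witnesses such that:*

1. *every support of $f$ is a transversal of $W$;*
2. *with probability at least $1-\delta$, every transversal $T$ of size at most $k$ gives a table $h_T$ with error at most $\varepsilon$.*

*If the language has a near-unanimity polymorphism, the same holds with $|W|\le kd^2$ and time $2^{O(k)}\cdot\mathrm{poly}$.*

*Proof* Draw the samples of Sect. 4.3 and run Algorithm 1. In the near-unanimity case, follow it by Algorithm 2. Lemmas 2 and 4 bound the number of queries and the length of $W$. Property 1 is Observation 1. Since $W$ dominates the sampled witnesses, Lemma 5 gives property 2.

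Dynamic programming over the subsets of $W$ finds a minimum transversal $T$ in time $2^{|W|}(n|W|)^{O(1)}$. Property 1 gives $|T|\le k$. Output $h_T$. □

The factor $\log n$ is unavoidable even without constraints. Under the uniform distribution, the learner must distinguish $n$ single-predicate targets, and each label supplies one bit.

### 5.2 Complexity without Join-Semidistributivity

The following lemma lets the lower bounds use convenient constraints.

**Lemma 8** *An explainer or predictor for $\Gamma$ can be used on:*

- *(a) theories whose relations come from a fixed finite set of subpowers of $A$;*
- *(b) theories over a divisor $Q$ whose relations come from a fixed finite set of subpowers of $Q$.*

*The cost is polynomial overhead and the replacement of $k$ by $k+d$, both in the running time and in the number of output predicates.*

*Proof* (a) By Fact 1, replace each constraint by a theory of constant size that may use constraints $v=a$. Add $d$ predicates $z_a$, and replace each $v=a$ by $v=z_a$. The part of the new feasible set where $z_a=a$ for all $a$ is a copy of the old one. Put the examples there, and extend $f$ by 0 elsewhere. The extension is $(k+d)$-sparse, and queries to it are easily simulated. Substitute $z_a=a$ in the output.

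(b) Let $\pi:B\to Q$ be the quotient map from a subalgebra $B$, and fix a right inverse $\iota$. Restrict all variables to $B$ and replace each relation by its preimage, which is a subpower of $A$. The new feasible set is the preimage of the old one. Use the target $f\circ\pi$ and pass the examples through $\iota$. Apply (a), and return $h\circ\iota$, which has the same error and predicates as $h$. □

Each of the next reductions starts from a minimization problem whose optimum adds over disjoint copies. By taking $d+1$ copies, we may assume that the optimum is either at most $\ell$ or greater than $\ell+d$. We run the explainer with $\delta=1/5$, stop it at its time bound, and check whether its output gives a solution of size at most $\ell+d$. A negative instance is never accepted, whatever the explainer does when its sparsity promise fails.

**Theorem 2** *If $\Gamma$ is not join-semidistributive and has a fixed-parameter explainer, then every problem in W[1] has a randomized fixed-parameter algorithm.*

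*Proof* Take the divisor $Q$ of Fact 3, and use Lemma 8(b) with $k=\ell$.

*Kind (a).* The relations $x=y\wedge z$ and $x=1$ are subpowers of $Q$. We reduce from Hitting Set, which is W[1]-hard [15]. Given nonempty sets $E_1,\dots,E_m\subseteq[n]$, introduce hidden variables $y_j$ and predicates
$$x_i=\bigwedge_{j:\,i\in E_j}y_j.$$
Let $f(x)=\bigwedge_ix_i$, which equals $\bigwedge_jy_j$. Every hitting set is a support.

Let $\mu$ be uniform on the all-ones point and the points that vanish exactly on some $E_j$. These are feasible. Take $\varepsilon=1/(m+2)$. An accurate hypothesis is then correct on all these points, so its predicates form a hitting set.

*Kind (b).* The relations $x=y+z$ and $x=0$ are subpowers of $Q$. We reduce from the problem of deciding whether $u\in\mathbb F_p^m$ is spanned by at most $\ell$ of the vectors $v_1,\dots,v_n$.

For completeness, we recall why this problem is W[1]-hard. Start from Multicolored Clique [15] with $r$ colors. Use a basis vector $e_i$ for each color, $e_{ij}$ for each pair of colors, and $e_{a,j}$ for each vertex $a$ and color $j$.

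- A vertex $a$ of color $i$ gets the vector $e_i+\sum_{j\ne i}e_{a,j}$.
- An edge joining $a$ of color $i$ to $b$ of color $j\ne i$ gets $e_{ij}-e_{a,j}-e_{b,i}$.

Let $u=\sum e_i+\sum e_{ij}$ and $\ell=r+\binom r2$. A representation of $u$ by $\ell$ vectors must use one vertex per color and one edge per pair, all with coefficient 1. The other coordinates cancel exactly when these form a clique.

We may assume that $u$ is spanned by all the $v_i$ together. Introduce hidden variables $y\in Q^m$ and predicates $x_i=v_i\cdot y$. Let $f(x)=1$ if and only if $u\cdot y=0$. This value is computable from $x$ by linear algebra, and any set of indices whose vectors span $u$ is a support.

Let $\mu$ come from a uniform $y$, and take $\varepsilon=1/(2d)$. If the vectors indexed by $T$ do not span $u$, then $u\cdot y$ is uniform and independent of $x_T$. Every table on $T$ then has error at least $1/|Q|\ge1/d$. So the predicates of an accurate hypothesis span $u$. □

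### 5.3 Complexity without Near-Unanimity

We first show that every language in the middle class can express a switch. In position $\mathbf 1$ the switch ties two variables together, and in position $\mathbf 0$ it leaves them free.

**Lemma 9** *Let $\Gamma$ be join-semidistributive with no near-unanimity polymorphism. There are a subpower $F\subseteq D^{d^2}$, elements $\mathbf 0,\mathbf 1\in F$, and equivalence relations $\approx_b$ on $F$ for $b\in F$, such that:*

1. *$\{(b,c,c'):c\approx_bc'\}$ is a subalgebra of $F^3$;*
2. *$c\approx_{\mathbf 0}c'$ for all $c,c'$;*
3. *$\mathbf 0\not\approx_{\mathbf 1}\mathbf 1$.*

*Proof* By Fact 2, some subpower has a nondistributive congruence lattice. This lattice is not modular, since a modular nondistributive lattice contains the diamond $M_3$, which is not join-semidistributive. By Fact 4, the congruence $\theta=\mathrm{Cg}(x_{00},x_{01})\vee(\beta\wedge\gamma)$ does not contain $(x_{10},x_{11})$.

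Let $F$ be the free algebra on two generators $\mathbf 0,\mathbf 1$. It is the set of binary operations of $A$, so it is a subpower in $D^{d^2}$. Map $F_4$ to $F\times F$ by sending each generator to its pair of indices. The kernel is $\beta\wedge\gamma$. The map is onto, because idempotence shows that
$$s\big(t(x_{00},x_{01}),\,t(x_{10},x_{11})\big)\ \longmapsto\ \big(s(\mathbf 0,\mathbf 1),\,t(\mathbf 0,\mathbf 1)\big)$$
for all binary operations $s,t$. Thus $\theta$ induces a congruence $\alpha$ of $F\times F$.

Define $c\approx_bc'$ to mean $(b,c)\,\alpha\,(b,c')$. Property 1 holds because $\alpha$ is a congruence, and property 3 holds because $(x_{10},x_{11})\notin\theta$. By idempotence, the $\alpha$-class of $(\mathbf 0,\mathbf 0)$ is a subalgebra. It contains $(\mathbf 0,\mathbf 1)$, and hence all of $\{\mathbf 0\}\times F$. This is property 2. □

By sparsification [23], the randomized ETH rules out bounded-error algorithms that decide 3-SAT with $m$ clauses in time $2^{o(m)}$. The reduction uses $O(\log m)$ switches to address $m$ clauses.

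**Theorem 3** *Let $\Gamma$ be join-semidistributive with no near-unanimity polymorphism. Under the randomized ETH, it has no explainer with running time $2^{2^{o(k)}}\cdot\mathrm{poly}$.*

*Proof* *A covering problem.* Take a 3-CNF formula with $m$ clauses and at most $3m$ variables. Split the variables evenly into $g=\lceil\log_2m\rceil$ groups. Form a universe whose elements are the clauses and the groups. For each assignment to a group, form the set consisting of that group and the clauses the assignment satisfies. Then $g$ sets cover the universe if and only if the formula is satisfiable.

Take $d+1$ disjoint copies. This gives a universe $U$ of size $O(m)$, sets $E_1,\dots,E_q$ covering $U$ with $q=2^{O(m/\log m)}$, and a threshold $\ell=(d+1)g$. The smallest cover has size at most $\ell$ if the formula is satisfiable, and greater than $\ell+d$ otherwise.

*The theory.* Let $r=\lceil\log_2|U|\rceil$. Give each $u\in U$ its own $r$-element *address* $Z_u\subseteq[2r]$, and let $Z$ be the union of the addresses. We use variables ranging over the algebra $F$ of Lemma 9, each of which is a block of $d^2$ ordinary variables. There are switches $b_s$ for $s\in Z$, a hub $c_*$, and variables $c_1,\dots,c_q$.

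Whenever $u\in E_i$, join $c_*$ to $c_i$ by a path of $r$ constraints through fresh variables. The path has one constraint $c\approx_{b_s}c'$ for each $s\in Z_u$. Lemma 8(a) applies to this theory.

*The predicates.* Choose an inclusion-minimal set $J'$ of coordinates that determines, for $b\in F$, whether $b=\mathbf 1$. Likewise choose a minimal set $J$ that determines whether $c\approx_{\mathbf 1}\mathbf 0$. Both sets are nonempty. The predicates are the $J'$-coordinates of the switches and the $J$-coordinates of $c_1,\dots,c_q$. Everything else is hidden.

*The target.* Let $f=1$ if and only if $\{s:b_s=\mathbf 1\}$ is an address and $c_*\approx_{\mathbf 1}\mathbf 0$. When this address is $Z_u$, the paths force $c_i\approx_{\mathbf 1}c_*$ for every $E_i$ containing $u$. Hence $f$ is a function of the predicates, computable in time polynomial in the size of the theory. For the same reason, a cover of size at most $\ell$ gives a support of size at most
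$$k=|Z|\,|J'|+\ell\,|J|=\Theta(\log m).$$

*The examples.* The *setting for $u$* puts the switches in $Z_u$ at $\mathbf 1$ and the others at $\mathbf 0$. We construct two kinds of witnesses.

First fix $s\in Z$ and $j\in J'$. By minimality, some $b\ne\mathbf 1$ in $F$ agrees with $\mathbf 1$ on $J'\setminus\{j\}$. Take the setting for some $u$ with $s\in Z_u$, and give every other block the value $\mathbf 0$. This is a solution with $f=1$. Changing $b_s$ to $b$ leaves a solution, by reflexivity. It has $f=0$, since only $r-1$ switches equal $\mathbf 1$. The two points differ in one predicate, namely coordinate $j$ of $b_s$.

Next fix $u\in U$ and $j\in J$. By minimality, there are $c,c'\in F$ that agree on $J\setminus\{j\}$, with $c\approx_{\mathbf 1}\mathbf 0$ and $c'\not\approx_{\mathbf 1}\mathbf 0$. Both points of this witness use the setting for $u$.

- In the first, every block other than the switches equals $c$.
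- In the second, the hub and all $c_i$ with $u\in E_i$ equal $c'$, and the remaining $c_i$ equal $c$.

The second assignment extends to a solution. Each path for $u$ has equal endpoints. Each path for another element contains a switch at $\mathbf 0$, where the value can change. The two points have different decisions, and they differ only in coordinate $j$ of those $c_i$ with $u\in E_i$.

Let $\mu$ be uniform on these $O(m)$ points, and let $\varepsilon$ be half the mass of one point. The predicates of an accurate hypothesis must meet all these difference sets. They therefore include all $|Z||J'|$ switch predicates. For each $j\in J$, they also include coordinate $j$ of the variables $c_i$ of some cover. If there are at most $k+d$ predicates in total, one of these covers has size at most $\ell+d$.

The explainer thus decides satisfiability, in time $2^{m^{o(1)}}\cdot2^{O(m/\log m)}=2^{o(m)}$. □

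### 5.4 Complexity of Explanation

Theorems 1–3 together give the classification.

**Theorem 4** *Let $\Gamma$ be a finite constraint language over a finite domain. In the model of Definitions 1–3, exactly one of the following holds.*

1. *$\Gamma$ has a near-unanimity polymorphism. It has an explainer running in time $2^{O(k)}\cdot\mathrm{poly}$.*
2. *$\Gamma$ is join-semidistributive and has no near-unanimity polymorphism. It has an explainer running in time $2^{2^{O(k)}}\cdot\mathrm{poly}$. Under the randomized ETH, it has none running in time $2^{2^{o(k)}}\cdot\mathrm{poly}$.*
3. *$\Gamma$ is not join-semidistributive. It has no fixed-parameter explainer unless W[1] has randomized fixed-parameter algorithms.*

*The explainers in cases 1 and 2 use $2^{O(k)}\varepsilon^{-2}\log(n/\delta)$ examples and queries.*

### 5.5 Complexity of Prediction

**Theorem 5**

1. *If $\Gamma$ has a Siggers polymorphism, it has a predictor running in time $2^{O(k)}\cdot\mathrm{poly}$.*
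2. *Suppose there are one-way functions secure against polynomial-size circuits, and that $\Gamma$ has a fixed-parameter predictor but no Siggers polymorphism. Then there is a constant $C$ such that, for every fixed $k$, Boolean $k$-juntas are learnable from random examples alone in time $O(n^C)$. This holds under every distribution, with error and failure probability $1/4$.*

The conclusion of part 2 is believed to be false; see [16] for cryptographic evidence.

*Proof* For part 1, apply Lemma 7 to $O((K^2n^2+\log(1/\delta))/\varepsilon)$ examples and use Occam's razor [9].

For part 2 we use the signature method of Angluin and Kharitonov [2]. By Fact 5 and Lemma 8(b), the predictor can be used on theories of Boolean gates. One-way functions give a signature scheme with deterministic, stateless signing that is unforgeable under chosen-message attack [18]. Generate keys with security parameter $n$. Let the predicates be the bits of a message $z\in\{0,1\}^n$ and a signature $\sigma$. Let the theory say that the verification circuit accepts $(z,\sigma)$.

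Given examples of a junta $\phi$, sign them and run the predictor on the target $f(z,\sigma)=\phi(z)$, with $\varepsilon=1/4$ and $\delta=1/5$. Answer a query from the stored label if its message has appeared as an example. Any other feasible query is a forgery. For fixed $k$ this has negligible probability, since the predictor with the labeled examples hardwired is a polynomial-size forger.

If the predictor returns $h$, output $z\mapsto h(z,\mathrm{sign}(z))$. The exponent of the total running time does not depend on $k$. □

## 6 Case Studies

### 6.1 Boolean Vocabularies

Thresholds, taxonomies and pairwise exclusions are expressed by 2-CNF constraints. Majority is a near-unanimity polymorphism of this language. Decisions depending on $O(\log n)$ such predicates can therefore be explained in polynomial time.

Horn clauses on three variables can express $r_3=r_1\wedge r_2$. Linear equations on three variables can express $r_3=r_1\oplus r_2$. In both cases the target $f=r_3$ has supports $S=\{3\}$ and $T=\{1,2\}$, yet neither predicate in $T$ differs on all witnesses of a given $S$-pattern. By Observation 2, neither language is join-semidistributive.

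These languages do have Siggers polymorphisms, namely $x_1\wedge x_2\wedge x_3\wedge x_4$ and $x_1\oplus x_3\oplus x_4$. For both, prediction is efficient but explanation is W[1]-hard. So a vocabulary of derived predicates can make explanation intractable even though its theory is easy to solve.

The polymorphisms of 3-CNF are projections, so it lies in the last row of the table.

### 6.2 Switches

The doubly exponential class is not empty. Let $D=\{0,1,\mathsf{open},\mathsf{shut}\}$, and let $\Gamma$ consist of the relation
$$\{(b,c,c')\in\{\mathsf{open},\mathsf{shut}\}\times\{0,1\}^2:\ b=\mathsf{shut}\Rightarrow c=c'\}.$$

A path of $r$ switches between the constants 0 and 1 says that not all $r$ switches are shut. An $r$-ary near-unanimity operation, applied to the $r$ settings with one open switch, would shut them all. So $\Gamma$ has no near-unanimity polymorphism.

To see that $\Gamma$ is join-semidistributive, read $\mathsf{shut}$ as true and define two ternary operations.

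- The first is $x\wedge y\wedge z$ on switch values. Elsewhere it returns the repeated argument if there is one, and the first argument otherwise.
- The second is $x\wedge(y\vee z)$ on switch values. Elsewhere it returns its first argument.

Both are idempotent polymorphisms. On every two-element subset of $D$, one of them acts as majority or as $x\wedge(y\vee z)$. Every nontrivial divisor therefore has such a two-element subset too.

Neither of these Boolean operations is a conjunction of arguments, under either naming of the two values. This excludes kind (a) of Fact 3. Each of them, call it $u$, also has values $a\ne b$ with $u(b,a,a)=u(a,b,a)=u(a,a,b)=a$. In kind (b) this would force $u(b,b,b)=a$, contradicting idempotence. So $\Gamma$ is join-semidistributive.

## 7 Related Work

Our starting point is the framework of Jha et al. [24]. On the full cube, learning sparse functions with logarithmically many queries goes back to Blum, Hellerstein and Littlestone [8]. Guijarro, Tarui and Tsukiji [20] combine examples and queries, as we do, and Bshouty and Costa [11] give refined bounds for exact learning. Without queries, Arvind, Köbler and Lindner [3] show that proper learning is W[2]-hard. Theorem 4 determines which restrictions on the queries preserve their computational advantage.

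Provable black-box explanation methods include those of Blanc, Lange and Tan [7] for the uniform distribution, and Koriche and Bounia [27] for product distributions. Unlike us, they do not assume a sparse target, but their features are independent. Chandrasekaran and Klivans [13] learn juntas under statistical dependencies given by Markov random fields. Gorji and Rubin [19] study sufficient reasons under domain constraints, for a classifier that is given explicitly.

Polymorphisms have been used to classify the learnability of solution sets themselves [14,22]. In our problem the solution set is given, and the target is an arbitrary sparse function on it. Larose and Tesson [28] used the divisors of Fact 3 to prove hardness results for constraint satisfaction. Lemma 9 is a form of the pentagon construction of Bova, Chen and Valeriote [10]. Grouping variables to obtain a covering problem is standard [30], as is deriving hardness of learning from hardness of finding a consistent hypothesis [31].

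Lemma 6 is an elementary form of the existence of 1-snags in tame congruence theory [21]. The tests and representatives in Lemma 7 adapt Angluin's algorithm for automata [1]. The closest algebraic result is that of Barto and Mottet [6], who enumerate homomorphisms into suitable fixed algebras in time polynomial in the size of the source. Here the source can have exponential size, and the quotient is unknown and grows with $k$.

## 8 Conclusion and Future Work

Under standard complexity assumptions, sparse decisions can be explained in fixed-parameter time exactly for the join-semidistributive languages. Single exponential time is possible exactly for those with a near-unanimity polymorphism. Every tractable case keeps the logarithmic dependence on the vocabulary that motivated [24]. Theorem 1 also addresses the request in [24] for multiple valid explanations, within our model.

Three questions remain. Our lower bounds use hidden variables, and the classification may change when every variable is a predicate. Our explainers use logarithmically many examples, and we do not know when this number can be made independent of $n$ while keeping the number of queries logarithmic. Finally, predicates over continuous inputs call for a version of the theorem for infinite domains.
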